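\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\supp}{\operatorname{supp}}
\allowdisplaybreaks

\begin{document}
\title{Multi-Sensor Hypothesis Testing at Low Power When the Null Hypothesis Satisfies No Parity Check}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Several sensors with finite-alphabet observations report to a decision center over a discrete memoryless multiple-access channel (DMMAC) at sublinear input cost. When the channel is not fully-connected, the known converse for the Stein-exponent needs an alternative distribution of full support. We remove this assumption, for any number of sensors, when the null distribution satisfies no parity check, meaning that no nontrivial sum of functions of the individual observations, with values in an Abelian group, vanishes almost surely. For such a null we determine the Stein-exponent for every alternative and every DMMAC. It is either infinite or given by Han's minimum-divergence formula. With two sensors we also allow parity checks, provided that the alternative satisfies them too and no two terminals have common information under the null. We do not settle the general case with two or more sensors. We prove instead that the validity of the formula for all absolutely continuous pairs is equivalent to an exponential density theorem in powers of finite groups. For two sensors, that theorem would include an exponential bound for corner-free sets in $\mathbb F_2^n\times\mathbb F_2^n$.
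\end{abstract}

\section{Introduction}

In a sensor network, a decision center must often distinguish a normal state of the environment from an alarm state using sensors that can spend very little energy. The observations frequently obey hard constraints. Two detectors may never fire together, or one reading may be a function of two others. Some constraints hold only in the normal state, and others hold in both. This paper asks whether a low-power network can exploit such constraints.

The observations are i.i.d.\ with law $P$ under the null hypothesis and $Q$ under the alternative. Performance is measured by the Stein-exponent, the best exponential decay rate of the type-II error probability when the type-I error probability is kept below a threshold. The distributed version of this problem goes back to Ahlswede and Csisz\'ar \cite{AC}.

For zero-rate noiseless links, Han \cite{Han} proposed that each terminal only check whether its own sequence is typical for $P$. The exponent of this test is the smallest divergence $D(\tilde P\|Q)$ among laws $\tilde P$ with the marginals of $P$. Shalaby and Papamarcou \cite{SP} showed that no sublinear number of bits does better, under the assumption that $Q$ is strictly positive. Their proof modifies $o(n)$ symbols at each terminal. If $Q$ has zeros, a single modification can produce a sequence of probability zero, and the argument fails.

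Noisy channels with sublinear input cost were studied in \cite{BSW} for one sensor and by Bouette and Wigger \cite{BW} for two. The exponent in \cite{BW} is the zero-rate exponent of those sensors whose input affects the zero pattern of the channel. That paper assumes only $P\ll Q$, but for channels that are not fully-connected its converse invokes \cite{SP}, and so it depends on positivity.

In this paper we treat alternatives with zeros, for any number of sensors. We prove that Han's formula remains optimal for $P\ll Q$
\begin{itemize}
\item whenever $P$ satisfies no parity check; and
\item for two sensors, whenever no two terminals have common information under $P$ and the alternative respects the parity checks of $P$.
\end{itemize}
The two supports may differ. A linear number of samples may thus be impossible under the null, and yet sublinear communication gains nothing in the exponent over the marginal typicality tests. Both cases follow from a more general condition stated in terms of free groups.

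Parity checks were introduced under the name of Abelian embeddings by Bhangale, Khot and Minzer \cite{BKM}. Related inverse and counting theorems appear in \cite{BKLM7,HHM,BKLMcount,three}. These concern correlations or densities that are constant or decay slowly, whereas a zero-rate converse must handle all sets of probability $e^{-o(n)}$. Our main tool is an estimate at this scale. It shows that a sample outside the support of $P$ is hidden among $P$-distributed samples if it can be written as a product of tuples in that support. Its proof adapts the gluing induction of Braverman and Minzer \cite{BM}, who used it for parallel repetition of XOR games. We combine the estimate with an extremal choice of joint type and two arguments from complex analysis.

To summarize, we determine the low-power Stein-exponent for all alternatives when the null has no parity check. For arbitrary $P\ll Q$ and at least two sensors we fall short of a solution, but we identify the missing statement exactly. In particular, the DMMAC theorem of \cite{BW}, read under the sole assumption $P\ll Q$, would imply an exponential bound for the corners problem over $\mathbb F_2^n$. To our knowledge no such bound is known.

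Sections~\ref{sec:not} and~\ref{sec:model} give the notation and the model. Section~\ref{sec:res} states three results:
\begin{itemize}
\item a lower bound on the $Q$-probability of product sets that are not too unlikely under $P$, for the sources above;
\item the resulting Stein-exponent over an arbitrary DMMAC;
\item the equivalence of the unrestricted problem with a density theorem.
\end{itemize}
They are proved in Sections~\ref{sec:p1}--\ref{sec:p3}, and Section~\ref{sec:sum} concludes.

\section{Notation}\label{sec:not}

All alphabets are finite and logarithms are natural. A tuple $u\in\mathcal U=\mathcal U_0\times\cdots\times\mathcal U_K$ has components $u_\ell$. For a probability mass function (pmf) $P$ on $\mathcal U$, we write $P_\ell$ and $P_{\mathcal S}$ for marginals, $\supp P$ for the support, and $P^n$ for the i.i.d.\ law. The expectation of a function $\Phi$ under $P^n$ is $P^n(\Phi)$. The point mass at $u$ is $\delta_u$. A \emph{rectangle} is a set $\mathcal A_0\times\cdots\times\mathcal A_K$ with $\mathcal A_\ell\subseteq\mathcal U_\ell^n$, viewed as a subset of $\mathcal U^n$. A vector $v\in\mathbb R^{\mathcal U}$ is \emph{balanced} if all of its one-terminal marginals vanish.

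We use two facts on types \cite[Ch.~11]{CT}. There are at most $(n+1)^{|\mathcal U|}$ types, and the class $\mathcal T(\tau)$ of a type $\tau$ satisfies
\[
(n+1)^{-|\mathcal U|}e^{-nD(\tau\|P)}\le P^n(\mathcal T(\tau))\le e^{-nD(\tau\|P)}.
\]

\section{General Model}\label{sec:model}

There are $K+1$ \emph{terminals}. The decision center observes $U_0^n$, and Sensor $\ell\in\{1,\dots,K\}$ observes $U_\ell^n$. The joint law is $P^n$ under $H=0$ and $Q^n$ under $H=1$.

Sensor $\ell$ sends $X_\ell^n=f_\ell(U_\ell^n)$ over a DMMAC $W(y|x_1,\dots,x_K)$. It has a cost function $c_\ell\ge0$ that vanishes at exactly one symbol, called $0$, and each of its codewords must satisfy $\sum_j c_\ell(x_{\ell,j})\le\Gamma_\ell(n)$. The budgets are \emph{sublinear} if $\Gamma_\ell(n)\to\infty$ and $\Gamma_\ell(n)/n\to0$ for all $\ell$. The decision center forms a guess $\hat H$ from $(U_0^n,Y^n)$, with error probabilities
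\[
\alpha_n=\mathbb P[\hat H=1|H=0],\qquad \beta_n=\mathbb P[\hat H=0|H=1].
\]

\begin{definition}
For $\epsilon\in[0,1)$, the Stein-exponent $\theta^*$ is the supremum of $\varliminf-\frac1n\ln\beta_n$ over all sequences of schemes that meet the budgets and have $\varlimsup\alpha_n\le\epsilon$.
\end{definition}

For $P\ll Q$, Han's exponent is
\begin{equation}
E(P\|Q)\triangleq\min\big\{D(\tilde P\|Q)\colon \tilde P_\ell=P_\ell\text{ for all }\ell\big\}.
\end{equation}
We denote the unique minimizer by $P^*$. It satisfies $P\ll P^*\ll Q$ \cite{Cs}. Indeed, if $P\not\ll P^*$, the divergence would have slope $-\infty$ at $P^*$ in the direction of $P$.

\begin{definition}
A \emph{parity check} of $P$ is a family of maps $\sigma_\ell$ from $\supp P_\ell$ to a common Abelian group, not all constant, such that $\sum_\ell\sigma_\ell(u_\ell)=0$ for every $u\in\supp P$. The pmf $P$ is \emph{pairwise connected} if, for all $\ell\ne l$, the bipartite graph on $\supp P_\ell$ and $\supp P_l$ with edge set $\supp P_{\{\ell,l\}}$ is connected.
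\end{definition}

Pairwise connectivity says that no two terminals have G\'acs--K\"orner common information.

\begin{definition}
A \emph{word} is a sequence $(e_1,s_1),\dots,(e_q,s_q)$ with $e_j\in\mathcal U$ and $s_j=\pm1$. Its \emph{exponent vector} is $\sum_js_j\delta_{e_j}$. It is \emph{cancelling} if, for every $\ell$, the product $e_{1,\ell}^{s_1}\cdots e_{q,\ell}^{s_q}$ is the identity of the free group on $\mathcal U_\ell$. We say that $P$ \emph{generates} $u$ if some cancelling word ends with $(u,-1)$ and has all its other tuples in $\supp P$.
\end{definition}

Cancelling words correspond to the refutations used for entangled XOR games \cite{WHKN}. The next proposition, proved in the Appendix, collects the algebra that we need.

\begin{proposition}\label{prop}
Let $P$ be a pmf with at least two terminals, and let $u\in\prod_\ell\supp P_\ell$.
\begin{enumerate}
\item If $P$ has no parity check, then $P$ is pairwise connected and generates $u$.
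\item If there are three terminals, $P$ is pairwise connected, and $u$ satisfies every parity check of $P$, then $P$ generates $u$.
\item Suppose that $P$ is pairwise connected or that there are at most three terminals. Then every balanced integer vector supported on $\supp P$ has a positive multiple that is the exponent vector of a cancelling word with tuples in $\supp P$.
\end{enumerate}
\end{proposition}

\section{Results}\label{sec:res}

Call a pair $P\ll Q$ \emph{regular} if for every $\eta>0$ there is a $\delta>0$ such that, for all large $n$ and all rectangles $\mathcal A$,
\begin{equation}\label{eq:reg}
P^n(\mathcal A)\ge e^{-n\delta}\quad\Longrightarrow\quad Q^n(\mathcal A)\ge e^{-n(E(P\|Q)+\eta)}.
\end{equation}

\begin{theorem}\label{th1}
A pair $P\ll Q$ is regular in each of the following cases.
\begin{enumerate}
\item $P$ has no parity check.
\item There are three terminals, $P$ is pairwise connected, and every parity check of $P$ is also a parity check of $P^*$.
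\item $P$ generates every tuple in $\supp P^*$, and either $P$ is pairwise connected or there are at most three terminals.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
See Section~\ref{sec:p1}.
\end{IEEEproof}

\begin{remark}
In a deterministic interactive protocol over noiseless links with $e^{o(n)}$ transcripts, the event $\hat H=0$ is a union of $e^{o(n)}$ rectangles. For a regular pair, such a protocol has exponent at most $E(P\|Q)$, even if one only requires $1-\alpha_n\ge e^{-o(n)}$.
\end{remark}

\begin{remark}
Partition the terminals into groups, and let $P^\circ$ be the product of the group marginals of $P$. Suppose that $P^\circ\ll Q$ and that no group marginal has a parity check. Then $P^\circ$ has none, $E(P^\circ\|Q)=E(P\|Q)$, and $(P^\circ)^n(\mathcal A)\ge P^n(\mathcal A)^{K+1}$ for rectangles. Hence $(P,Q)$ is regular. Groups of size one give the case $Q>0$ of \cite{SP}.
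\end{remark}

\begin{example}
Let $P$ be uniform on $\{000,100,010,001\}$, and let $Q$ be uniform on $\{0,1\}^3\setminus\{111\}$. Then $P$ has no parity check. In nats, $E(P\|Q)\approx0.276$, while the local exponent is about $0.069$ and the centralized one about $0.560$.
\end{example}

\begin{example}
Under $P$, let $U_1,U_2$ be independent and uniform on the alternating group $A_5$, and let $U_0=U_1U_2$. A parity check would give a nontrivial homomorphism from $A_5$ to an Abelian group, so there is none. Thus $(P,Q)$ is regular for every $Q\gg P$, although changing any single component of a tuple takes it out of $\supp P$.
\end{example}

\subsection{Discrete memoryless channels with any number of sensors}

Sensor $\ell$ is \emph{flagging} if there are an output $y$ and two input tuples $x,x'$ that differ only in component $\ell$ such that $W(y|x)=0<W(y|x')$. Let $\mathcal S$ consist of the decision center and the flagging sensors. For $K=2$, the four possible sets $\mathcal S$ correspond to the four channel classes of \cite{BW}.

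\begin{theorem}\label{th2}
Let $\epsilon\in[0,1)$ and let the budgets be sublinear.
\begin{enumerate}
\item If $P_{\mathcal S}\not\ll Q_{\mathcal S}$, then $\theta^*=\infty$.
\item If $(P_{\mathcal S},Q_{\mathcal S})$ is regular, then
\begin{equation}\label{eq:main}
\theta^*=E(P_{\mathcal S}\|Q_{\mathcal S}).
\end{equation}
In this case the exponent for the linear budgets $\Gamma_\ell(n)=\rho n$ tends to the same value as $\rho\downarrow0$.
\end{enumerate}
If $P$ has no parity check, then one of these two cases applies for every $Q$ and every DMMAC.
\end{theorem}
\begin{IEEEproof}
See Section~\ref{sec:p2}.
\end{IEEEproof}

\subsection{Arbitrary sources}

For a finite group $G$, an element $g\in G$, and sequences $y\in G^n$ and $d\in\{0,1\}^n$, write $yg^d=(y_1g^{d_1},\dots,y_ng^{d_n})$.

\begin{theorem}\label{th3}
For each $K\ge1$, the following statements are equivalent.
\begin{enumerate}
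\item[(a)] Every pair $P\ll Q$ with $K+1$ terminals is regular.
\item[(b)] Formula \eqref{eq:main} holds for all $P\ll Q$, all DMMACs and cost functions with $K$ sensors, all sublinear budgets, and all $\epsilon\in[0,1)$.
\item[(c)] For every finite group $G$ and all $g_1,\dots,g_K\in G$, there is a $c>0$ such that, for large $n$, every subset of $G^n$ of density at least $e^{-cn}$ contains
\begin{equation}\label{eq:pattern}
y,\ yg_1^d,\ \dots,\ yg_K^d\qquad\text{for some $y\in G^n$ and some }d\in\{0,1\}^n\setminus\{0\}.
\end{equation}
\end{enumerate}
For $K=1$, all three statements are true.
\end{theorem}
\begin{IEEEproof}
See Section~\ref{sec:p3}.
\end{IEEEproof}

\begin{remark}
For $K=2$ and $G=\mathbb F_2^2$ with its standard basis, (c) says that corner-free subsets of $\mathbb F_2^n\times\mathbb F_2^n$ have exponentially small density. This question is discussed in \cite{CFTZ}. The best bound that we know of is $\exp(-n^{\Omega(1)})$ \cite{JLLOS}. For $G=\mathbb F_p$ with $p>K$ and $g_\ell=\ell$, (c) would give exponential bounds for sets without $(K+1)$-term progressions in $\mathbb F_p^n$.
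\end{remark}

\section{Proof of Theorem \ref{th1}}\label{sec:p1}

By Proposition~\ref{prop}, cases 1) and 2) are contained in case 3), which we assume from Section~\ref{sec:ext} on.

\subsection{Hidden perturbations}

A \emph{system} consists of a finite set $\Omega$, a pmf $\mu$ on $\Omega$, a function $w\colon\Omega\to\mathbb C$ with $|w|=1$, and $k\ge0$ maps $\pi_1,\dots,\pi_k$ on $\Omega$, called \emph{views}. A \emph{test function} of length $n$ has the form
\[
F(\omega^n)=\prod_{j=1}^nw(\omega_j)\prod_{i=1}^kF_i\big(\pi_i(\omega_1),\dots,\pi_i(\omega_n)\big),
\]
where the $F_i$ are complex-valued and $|F_i|\le1$. For $\nu\colon\Omega\to\mathbb C$ and $T\subseteq\{1,\dots,n\}$, define
\begin{equation}
\langle F\rangle_{\nu,T}\triangleq\sum_{\omega^n}F(\omega^n)\prod_{j\in T}\nu(\omega_j)\prod_{j\notin T}\mu(\omega_j),\qquad
L_{n,m}(\nu)\triangleq\sup_F\,\mathbb E_T\big|\langle F\rangle_{\nu,T}\big|,
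\end{equation}
where the expectation is over a uniformly random set $T$ of size $m$. We call $\nu$ \emph{hidden} if for every $\eta>0$ there is a $\gamma\in(0,1]$ such that $L_{n,m}(\nu)\le\eta^m$ whenever $m\le\gamma n$.

\begin{lemma}\label{lem1}
The hidden functions form a complex vector space. It contains every $\nu$ that is supported on $\supp\mu$ and has sum zero.
\end{lemma}
\begin{IEEEproof}
Scalar multiples are immediate. Let $\nu_1,\nu_2$ be hidden, and let $C=\max\{1,\|\nu_1\|_1,\|\nu_2\|_1\}$. Fix $\eta\le1$, a $\gamma$ that serves both functions, and $m\le\gamma n$.

Expand $\langle F\rangle_{\nu_1+\nu_2,T}$ over the $2^m$ splittings $T=T_1\sqcup T_2$, and group them by the sizes $(m_1,m_2)$. By symmetry, suppose that $m_1\ge m/2$. Fix $T_2$ and the values of $\omega^n$ on $T_2$. Up to a factor of modulus one, $F$ becomes a test function of length $n-m_2$, and $T_1$ is uniform among the $m_1$-subsets of the remaining positions. Since $m_1\le\gamma(n-m_2)$, the mean modulus of such a term is at most $C^{m_2}\eta^{m_1}$. Therefore $L_{n,m}(\nu_1+\nu_2)\le(2C\sqrt\eta)^m$, and the sum is hidden.

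For the second claim, write $\nu=g\mu$ with $\mathbb E_\mu g=0$. The functions $\prod_{j\in T}g(\omega_j)$ are orthogonal in $L^2(\mu^n)$. Bessel's inequality gives
\[
L_{n,m}(\nu)\le\|g\|_{L^2(\mu)}^m\tbinom nm^{-1/2}\le\big(\|g\|_{L^2(\mu)}\sqrt{m/n}\big)^m .
\]
\end{IEEEproof}

A \emph{derivation} of a point $\omega\in\Omega$ is a sequence $(e_1,s_1),\dots,(e_q,s_q)$, with $e_1,\dots,e_{q-1}\in\supp\mu$, signs $s_j=\pm1$, and $(e_q,s_q)=(\omega,-1)$, such that
\begin{equation}\label{eq:der}
\sum_js_j=0,\qquad\prod_jw(e_j)^{s_j}=1,\qquad\pi_i(e_1)^{s_1}\cdots\pi_i(e_q)^{s_q}=1\ \text{ for all }i.
\end{equation}
The last product is taken in the free group on $\pi_i(\Omega)$.

\begin{lemma}\label{lem2}
If $\omega$ has a derivation, then $\delta_\omega-\mu$ is hidden.
\end{lemma}
\begin{IEEEproof}
The gluing operation and the height used below are those of \cite[Sec.~3]{BM}.

Read the word of view $i$ from the left, and cancel each new letter against the last surviving letter whenever possible. Let $h_i(j)$ be the number of surviving letters after $j$ steps. The \emph{height} of the derivation is the lexicographically largest of the sequences $h_i$. If $k=0$, the height is taken to be smaller than every sequence. For fixed $q$ there are finitely many heights. We use induction on the height, over all systems simultaneously.

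\textit{No views:} If $|\mathbb E_\mu w|<1$, then $L_{n,m}(\delta_\omega-\mu)\le2^m|\mathbb E_\mu w|^{n-m}$, which suffices. Otherwise $w$ is constant on $\supp\mu$. By \eqref{eq:der}, $w(\omega)$ equals this constant, so $L_{n,m}(\delta_\omega-\mu)=0$ for $m\ge1$.

\textit{Gluing:} Let $h$ be the height and let $I=\{i\colon h_i=h\}$. The sequence $h$ matches each up-step with a later down-step, without crossings. Matched positions have opposite signs and the same value of $\pi_I=(\pi_i)_{i\in I}$. Let $a(j)$ be the earlier position of the pair containing $j$. Since step $q$ is a down-step, $e\triangleq e_{a(q)}$ lies in $\supp\mu$, and $\pi_I(e)=\pi_I(\omega)$.

Define a new system on $\Omega'=\{(b,b')\in\Omega^2\colon\pi_I(b)=\pi_I(b')\}$. Its pmf $\mu'$ is the law of two samples from $\mu$ that share the value of $\pi_I$ and are conditionally independent given it. Its phase is $w(b)\overline{w(b')}$. Its views are $\pi_i(b)$ and $\pi_i(b')$ for $i\notin I$.

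We claim that $(\omega,\omega)$, $(\omega,e)$ and $(e,\omega)$ have derivations of length $q$ and height smaller than $h$ in the new system. The signs remain $s_j$.

For $(\omega,\omega)$, take the points $(e_j,e_j)$. Every view then has one of the sequences $h_i<h$.

For $(\omega,e)$, take the points $(e_j,e_{a(j)})$, which lie in $\supp\mu'$ for $j<q$. The second components cancel in matched pairs, both in the phase and in every view, so \eqref{eq:der} holds. The views of the first component have the sequences $h_i<h$. Consider view $i\notin I$ of the second component. Let $j_0$ be the first position at which $h_i$ and $h$ differ, so that $h$ goes up there and $h_i$ goes down. Suppose that the new word has followed $h$ before some step $j\le j_0$. Its surviving letters then sit at up-steps of $h$, and they equal the surviving letters of the old word of view $i$. If $j$ is a down-step of $h$, the new letter cancels its partner. If $j$ is an up-step, then $a(j)=j$, and the new word makes the same move as the old one. Thus the new sequence agrees with $h$ before $j_0$ and is smaller at $j_0$.

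The point $(e,\omega)$ is treated symmetrically, and the claim follows.

\textit{Cauchy--Schwarz:} Put $\nu=\delta_\omega-\delta_e$. We have $(e,e)\in\supp\mu'$. By the induction hypothesis and Lemma~\ref{lem1},
\[
\nu'=\delta_{(\omega,\omega)}-\delta_{(\omega,e)}-\delta_{(e,\omega)}+\delta_{(e,e)}
\]
is hidden in the new system. Write a test function as $F=F^\circ\prod_{i\in I}F_i$. In the sum $\langle F\rangle_{\nu,T}$, the map $\pi_I$ takes one fixed value at all positions in $T$. Condition on its values outside $T$ and apply the Cauchy--Schwarz inequality to remove $\prod_{i\in I}F_i$. This gives
\[
|\langle F\rangle_{\nu,T}|^2\le\langle F^\circ\otimes\overline{F^\circ}\rangle_{\nu',T},
\]
where the right side refers to the new system, for which $F^\circ\otimes\overline{F^\circ}$ is a test function. Hence $L_{n,m}(\nu)^2\le L_{n,m}(\nu')$, and $\nu$ is hidden. By Lemma~\ref{lem1}, so is $\delta_\omega-\mu=\nu+(\delta_e-\mu)$.
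\end{IEEEproof}

The next lemma is essentially the decay estimate of \cite{BM}. We deduce it from Lemma~\ref{lem2}.

\begin{lemma}\label{lem3}
Suppose that a sequence with all its points in $\supp\mu$ satisfies the first and third conditions in \eqref{eq:der}, but $\zeta\triangleq\prod_jw(e_j)^{s_j}\ne1$. Then there is a $\gamma>0$ such that $|\mu^n(F)|\le2^{-\lfloor\gamma n\rfloor}$ for all $n$ and all test functions $F$.
\end{lemma}
\begin{IEEEproof}
Pick $e\in\supp\mu$. Add to $\Omega$ a point $\omega$ of probability zero that has the views of $e$ and the phase $\zeta w(e)$. Appending $(e,1),(\omega,-1)$ to the sequence gives a derivation of $\omega$. So $\delta_\omega-\delta_e$ is hidden. On test functions it acts exactly as $(\zeta-1)\delta_e$. Hence $\delta_e$ is hidden, and by Lemma~\ref{lem1} so is $\mu$. Finally, $\langle F\rangle_{\mu,T}=\mu^n(F)$ for every $T$.
\end{IEEEproof}

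\subsection{Limiting types}\label{sec:Z}

This subsection uses only $P\ll Q$. Suppose that $(P,Q)$ is not regular. Then there are $\eta>0$ and, for infinitely many $n$, rectangles $\mathcal A_n$ with
\begin{equation}\label{eq:bad}
P^n(\mathcal A_n)\ge e^{-o(n)},\qquad Q^n(\mathcal A_n)<e^{-n(E(P\|Q)+\eta)}.
\end{equation}
Put $\Omega=\supp P^*$. For a type $\tau$ on $\Omega$, let $\phi_n(\tau)$ be the fraction of $\mathcal T(\tau)$ that lies in $\mathcal A_n$.

By \eqref{eq:bad}, there are types $\tau_n\to P$ with $\phi_n(\tau_n)\ge e^{-o(n)}$. We shrink each side of $\mathcal A_n$ to the sequences whose type is the corresponding marginal of $\tau_n$. This preserves $\phi_n(\tau_n)$ and the second inequality in \eqref{eq:bad}.

Let $\mathcal Z$ be the set of pmfs $z$ on $\Omega$ for which, along some subsequence, there are types $\sigma_n\to z$ with $\phi_n(\sigma_n)\ge e^{-o(n)}$. A diagonal argument shows that $\mathcal Z$ is compact. It contains $P$, and all its members have the marginals of $P$. Moreover,
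\begin{equation}\label{eq:notin}
P^*\notin\mathcal Z,
\end{equation}
because otherwise $Q^n(\mathcal A_n)\ge\phi_n(\sigma_n)Q^n(\mathcal T(\sigma_n))\ge e^{-nD(P^*\|Q)-o(n)}$ along a subsequence.

Regard $\phi_n$ as a function on $\Omega^n$ through the type. For an integer $M\ge1$, the value $\phi_n(u^n)^M$ is the probability that $u^n$ lies in the intersection of $M$ copies of $\mathcal A_n$ with independently and uniformly permuted positions. Thus $\phi_n^M$ is a convex combination of indicators of rectangles. Random permutations are used for a similar amplification in \cite{Sri}.

\subsection{An extremal type}\label{sec:ext}

With one terminal, $P^*=P$ already contradicts \eqref{eq:notin}. So assume that there are at least two.

\begin{lemma}\label{lem4}
Let $R$ have support $\Omega$ and the marginals of $P$. Let $z$ minimize $D(\cdot\|R)$ over $\mathcal Z$. If $\supp z\supseteq\supp P$, then $z=R$.
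\end{lemma}
\begin{IEEEproof}
Put $\Delta=D(z\|R)$ and $\Omega_z=\supp z$. Pass to a subsequence with types $\sigma_n\to z$ and $\phi_n(\sigma_n)\ge e^{-o(n)}$. Choose integers $M_n\to\infty$ so slowly that $\phi_n(\sigma_n)^{M_n}\ge e^{-o(n)}$. Then
\begin{equation}\label{eq:sharp}
R^n(\phi_n^{M_n})\le e^{-n\Delta+o(n)}.
\end{equation}
Otherwise there would be $\kappa>0$ and a subsequence of types $\sigma'_n\to\sigma'$ with $\phi_n(\sigma_n')^{M_n}e^{-nD(\sigma'_n\|R)}\ge e^{-n(\Delta-\kappa)}$. This forces $\phi_n(\sigma'_n)\ge e^{-n\Delta/M_n}$, so $\sigma'\in\mathcal Z$. It also forces $D(\sigma'\|R)\le\Delta-\kappa$, against the choice of $z$.

A sequence of type $\sigma_n$ has $o(n)$ letters outside $\Omega_z$. Fix the first positions to these letters. Let $\Phi$ be $\phi_n^{M_n}$ as a function of the remaining $N=n-o(n)$ positions. It is again a convex combination of indicators of rectangles, and it has three further properties:
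\begin{enumerate}
\item[(i)] $\Phi\ge e^{-o(N)}$ on a type class whose type is supported on $\Omega_z$ and tends to $z$;
\item[(ii)] $R^N(\Phi)\le e^{-N\Delta+o(N)}$, by \eqref{eq:sharp};
\item[(iii)] where $\Phi>0$, the marginal types are uniformly within $o(1)$ of the marginals of $P$.
\end{enumerate}

\textit{Step 1: The function $\lambda=\ln(R/z)$ on $\Omega_z$ has the form $\sum_\ell\lambda_\ell(u_\ell)$.}
Suppose not. Such sums form the orthogonal complement of the balanced vectors, so some balanced integer vector $v$ on $\Omega_z$ has $\langle v,\lambda\rangle\ne0$. If $P$ is pairwise connected, then so is $z$. By Proposition~\ref{prop}, applied to $z$, we may therefore take $v$ to be the exponent vector of a cancelling word over $\Omega_z$.

For complex $s$, define
\[
\Psi(s)=\sum_{u^N\in\Omega_z^N}z^N(u^N)\,\Phi(u^N)\exp\Big(s\sum_{j=1}^N(\lambda(u_j)+\Delta)\Big),
\]
where $u_j$ now denotes the tuple at position $j$. Since $\mathbb E_z\lambda=-\Delta$, property (i) gives $\Psi(1/2)\ge e^{-o(N)}$. For real $t$ we have $|\Psi(\mathrm it)|\le1$, and (ii) gives $|\Psi(1+\mathrm it)|\le e^{o(N)}$ uniformly in $t$.

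Apply Lemma~\ref{lem3} with $\mu=z$, $w=e^{\mathrm it\lambda}$, and the components as views. Here $\zeta=e^{\mathrm it\langle v,\lambda\rangle}$. Thus $\varlimsup\frac1N\ln|\Psi(\mathrm it)|<0$ for all but countably many $t$. The entire function $\Psi$ is bounded on the strip $0\le\operatorname{Re}s\le1$, so it satisfies Hirschman's inequality \cite{Hir}:
\[
\ln|\Psi(1/2)|\le\int_{\mathbb R}\frac{\ln|\Psi(\mathrm it)|+\ln|\Psi(1+\mathrm it)|}{2\cosh\pi t}\,\mathrm dt .
\]
Divide by $N$ and use Fatou's lemma. The right side has negative upper limit, whereas the left side has nonnegative lower limit. This contradiction proves Step 1.

Extend $\lambda$ to all of $\Omega$ by the formula $\sum_\ell\lambda_\ell(u_\ell)$.

\textit{Step 2: $\Omega_z=\Omega$.}
Suppose that $\omega\in\Omega\setminus\Omega_z$, and define the polynomial
\[
\Xi(s)=\sum_{u^N\in\Omega^N}\Phi(u^N)\prod_{j=1}^N(z+s\delta_\omega)(u_j).
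\]
By (i), $\Xi(0)\ge e^{-o(N)}$. For $|s|\le r_0\triangleq R(\omega)e^{-\lambda(\omega)}$ we have $|z+s\delta_\omega|\le Re^{-\lambda}$ pointwise. By (iii), $\sum_j\lambda(u_j)=-N\Delta+o(N)$ wherever $\Phi>0$. So (ii) gives
\begin{equation}\label{eq:disc}
|\Xi(s)|\le e^{N\Delta+o(N)}R^N(\Phi)\le e^{o(N)},\qquad|s|\le r_0.
\end{equation}

By assumption, $P$ generates $\omega$. Hence $\omega$ has a derivation in the system with $\mu=z$, $w=1$, and the components as views. By Lemma~\ref{lem2}, $\nu=\delta_\omega-z$ is hidden. Take $\gamma$ for $\eta=1/8$, and choose $0<r\le\min\{r_0,1/2\}$ with $(2r)^\gamma\le1/4$.

Let $|s|=r$ and $\operatorname{Re}s\le-r/2$. Then $|1+s|\le1-r/4$. Expand the product in $\Xi$ using $z+s\delta_\omega=(1+s)z+s\nu$, and use the trivial bound $L_{N,m}(\nu)\le2^m$ for $m>\gamma N$:
\begin{align}
|\Xi(s)|&\le\sum_{m=0}^N\binom Nm|1+s|^{N-m}r^mL_{N,m}(\nu)\nonumber\\
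&\le(1-r/8)^N+2^N(2r)^{\gamma N}\le2(1-r/8)^N.\label{eq:arc}
\end{align}
This holds on one third of the circle $|s|=r$, and \eqref{eq:disc} holds on the rest. By Jensen's formula, $\ln|\Xi(0)|$ is at most the mean of $\ln|\Xi|$ on that circle. Hence $\ln\Xi(0)\le\frac N3\ln(1-r/8)+o(N)$, a contradiction.

\textit{Conclusion:} The pmfs $z$ and $R$ have the same support and the same marginals. By Step 1,
\[
D(z\|R)+D(R\|z)=\mathbb E_R\lambda-\mathbb E_z\lambda=0 .
\]
\end{IEEEproof}

To finish the proof of the theorem, let $R_t=(1-t)P+tP^*$, and let $p>0$ be the smallest value of $P$ or $P^*$ on $\supp P$. Then $R_t\ge p$ on $\supp P$. For $0\le s<t\le1$ we have $R_s\le(1+(t-s)/p)R_t$ pointwise, and so $D(R_s\|R_t)\le(t-s)/p$.

Suppose that $R_s\in\mathcal Z$ and $t-s\le p^3$. A minimizer $z$ of $D(\cdot\|R_t)$ over $\mathcal Z$ then has $D(z\|R_t)\le p^2$. Pinsker's inequality gives $\supp z\supseteq\supp P$, and Lemma~\ref{lem4} gives $R_t\in\mathcal Z$. Starting from $R_0=P$, we reach $P^*\in\mathcal Z$ in finitely many steps. This contradicts \eqref{eq:notin}.

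\section{Proof of Theorem \ref{th2}}\label{sec:p2}

The flag signalling and the removal of the non-flagging sensors follow the ideas of \cite{BW}.

\subsection{Achievability}

For each flagging sensor $\ell$, fix $x,x',y$ as in the definition. In a channel use assigned to $\ell$, the other sensors send their common entries of $x$ and $x'$. Sensor $\ell$ sends $x'_\ell$ to raise a flag, and $x_\ell$ otherwise. The flag is \emph{seen} if the output is $y$. A raised flag is seen with a fixed positive probability, and an unraised flag is never seen.

Assign $k(n)$ channel uses to each flagging sensor, and let all sensors send $0$ elsewhere. If $k(n)\to\infty$ slowly enough, this meets any budgets that tend to infinity.

In case 1), pick $u\in\supp P_{\mathcal S}\setminus\supp Q_{\mathcal S}$. Sensor $\ell$ raises its $j$-th flag if $U_{\ell,j}=u_\ell$. The center declares $\hat H=0$ if, for some $j\le k(n)$, it sees all the $j$-th flags and $U_{0,j}=u_0$. Then $\beta_n=0$ and $\alpha_n\to0$.

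In case 2), fix $\kappa>0$. Each flagging sensor raises all its flags if its type is within $\kappa$ of $P_\ell$, and none otherwise. The center declares $\hat H=0$ if it sees a flag from each of these sensors and its own type is within $\kappa$ of $P_0$. Then $\alpha_n\to0$. The exponent of $\beta_n$ is at least the minimum of $D(\tilde P\|Q_{\mathcal S})$ over pmfs whose marginals are within $\kappa$ of those of $P_{\mathcal S}$. By compactness and lower semicontinuity, this minimum tends to $E(P_{\mathcal S}\|Q_{\mathcal S})$ as $\kappa\downarrow0$.

\subsection{Converse}

Suppose that $\Gamma_\ell(n)\le\rho n$ for large $n$. Let $c_{\min}$ be the least positive cost, and let $W_{\min}$ be the least positive transition probability. Each codeword has at most $\rho n/c_{\min}$ nonzero symbols. So there are at most $e^{n\xi(\rho)}$ tuples of codewords, where $\xi(\rho)\to0$ as $\rho\downarrow0$.

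Consider schemes with $\varlimsup\alpha_n\le\epsilon$, and put $b=(1-\epsilon)/4$. Let $a(\mathbf x,u_0^n)$ be the probability of $\hat H=0$ given the codeword tuple $\mathbf x$ and the observation $u_0^n$. For large $n$, its mean under $H=0$ is at least $2b$. It is therefore at least $b$ with probability at least $b$. Hence there is a tuple $\mathbf x^*$ for which the rectangle $\mathcal A$ with sides
\[
\mathcal A_0=\{u_0^n\colon a(\mathbf x^*,u_0^n)\ge b\},\qquad\mathcal A_\ell=f_\ell^{-1}(\mathbf x^*_\ell)\quad(\ell\in\mathcal S\setminus\{0\})
\]
satisfies $P_{\mathcal S}^n(\mathcal A)\ge be^{-n\xi(\rho)}$.

On $\mathcal A$, the transmitted tuple $\mathbf x$ agrees with $\mathbf x^*$ at all flagging sensors. It differs from $\mathbf x^*$ in at most $J=2K\rho n/c_{\min}$ channel uses. Changing the inputs of non-flagging sensors, one at a time, does not change the set of possible outputs. Thus $W^n(y^n|\mathbf x)\ge W_{\min}^JW^n(y^n|\mathbf x^*)$ for all $y^n$, and
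\[
\beta_n\ge b\,W_{\min}^J\,Q_{\mathcal S}^n(\mathcal A).
\]
Given $\eta>0$, take $\delta$ from \eqref{eq:reg}. If $\xi(\rho)<\delta$, then
\[
\varlimsup_{n\to\infty}-\frac1n\ln\beta_n\le E(P_{\mathcal S}\|Q_{\mathcal S})+\eta+\frac{2K\rho}{c_{\min}}\ln\frac1{W_{\min}} .
\]
Letting $\rho\downarrow0$ and then $\eta\downarrow0$ proves both claims of case 2).

Finally, a parity check of $P_{\mathcal S}$ extends by zero maps to one of $P$. The last assertion of the theorem thus follows from Theorem~\ref{th1}.

\section{Proof of Theorem \ref{th3}}\label{sec:p3}

Statement (a) also covers fewer terminals, since one can add constant observations. So (a) implies (b) by Theorem~\ref{th2}. Call a subset of $G^n$ \emph{free} if it contains no configuration \eqref{eq:pattern}.

\subsection{Proof that (b) implies (c)}

We use a coloring protocol as in \cite{CFL}. Suppose that (c) fails for $G$ and $g_1,\dots,g_K$. Cartesian products of free sets are free. By Fekete's lemma, there are then free sets of density $e^{-o(n)}$ for all $n$. Left translates of a free set are free, and $e^{o(n)}$ random left translates cover $G^n$ with positive probability. This gives a coloring of $G^n$ with $e^{o(n)}$ colors and free color classes.

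Let $U_0$ be uniform on $G$. Under $P$, set $U_\ell=U_0$ for all $\ell$. Under $Q$, set $U_\ell=U_0g_\ell^B$ for all $\ell$, with a single independent fair bit $B$. Then $P\ll Q$ and all marginals are uniform, so $E(P\|Q)=0$.

Take the noiseless channel $Y=(X_1,\dots,X_K)$ with binary inputs and Hamming cost. All sensors are flagging. Each sends the color of its sequence in binary, which fits a suitable sublinear budget. The center declares $\hat H=0$ if all these colors equal its own. This happens exactly when all the bits $B$ are zero, or when $H=0$. Hence $\alpha_n=0$ and $\beta_n=2^{-n}$, and (b) fails.

\subsection{Proof that (c) implies (a)}

Suppose that $(P,Q)$ is not regular, and use the notation of Section~\ref{sec:Z}. Let $z$ minimize $D(\cdot\|P^*)$ over $\mathcal Z$. By \eqref{eq:notin}, $z\ne P^*$.

\textit{A direction of descent:} Take a balanced rational vector on $\Omega$ close to $P^*-z$, and scale it to an integer vector $v$. Its negative part is supported on $\supp z$. By convexity, $D(\cdot\|P^*)$ has negative derivative at $z$ in the direction $v$.

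List the negative and positive parts of $v$, with multiplicity, as $e^-_1,\dots,e^-_L$ and $e^+_1,\dots,e^+_L$. Since $v$ is balanced, we can order the lists so that $e^+_{i,0}=e^-_{i,0}$. For the same reason there are permutations $g_\ell$ of $\{1,\dots,L\}$, acting on the right, with $e^+_{i,\ell}=e^-_{ig_\ell,\ell}$.

Each orbit of the group generated by the $g_\ell$ contributes a balanced summand to $v$. The derivative along a summand $v'$ is $-\infty$ if $v'$ charges $\Omega\setminus\supp z$, and $\langle v',\ln(z/P^*)\rangle$ otherwise. Some summand therefore has negative derivative, and we replace $v$ by it. Now $G=\langle g_1,\dots,g_K\rangle$ is transitive on $\{1,\dots,L\}$, and some $g_\ell$ is not the identity. For $y\in G$, write $e^\pm(y)=e^\pm_{1y}$.

Take $c$ from (c). Choose $\lambda\in(0,1)$ so that Hamming balls of radius $\lambda m$ in $G^m$ have at most $e^{cm/2}$ points. Choose $\gamma>0$ smaller than every positive value of $z$, and so small that every pmf on the segment
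\[
\mathcal I=\{z+sv\colon\lambda\gamma/(2L)\le s\le\gamma/L\}
\]
has smaller divergence from $P^*$ than $z$. Then $\mathcal I\cap\mathcal Z=\emptyset$.

\textit{Amplification:} By compactness, there are a neighborhood $\mathcal N$ of $\mathcal I$ and $\kappa>0$ such that $\phi_n\le e^{-\kappa n}$ on $\mathcal N$ for large $n$. Pass to a subsequence with $\sigma_n\to z$ and $\phi_n(\sigma_n)\ge e^{-o(n)}$. Intersect $M$ randomly permuted copies of $\mathcal A_n$, where $M\kappa\ge\ln|\Omega|+1$. With probability at least $1-e^{-n}$, the intersection contains no sequence of $\Omega^n$ with type in $\mathcal N$. Its expected density in $\mathcal T(\sigma_n)$ is $\phi_n(\sigma_n)^M\ge e^{-o(n)}$. So some rectangle $\mathcal B$ contains no such sequence and has density $e^{-o(n)}$ in $\mathcal T(\sigma_n)$.

\textit{Finding a forbidden type:} Let $m=|G|\lfloor\gamma n/|G|\rfloor$, and let $\mathcal Y\subseteq G^m$ be the class of the uniform type. Choose a string $t$ such that $(e^-(y_1),\dots,e^-(y_m),t)$ has type $\sigma_n$ for all $y\in\mathcal Y$. By averaging, we can permute the positions of $\mathcal B$ so that this sequence lies in $\mathcal B$ for a fraction $e^{-o(n)}$ of the $y\in\mathcal Y$.

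Among these $y$, greedily choose a set with pairwise distances greater than $\lambda m$. Its density in $G^m$ is at least $e^{-cm/2-o(n)}$. By (c), it contains $y,yg_1^d,\dots,yg_K^d$ for some $d\ne0$. The distance condition shows that the Hamming weight $|d|$ exceeds $\lambda m$. All these sequences have the same type. Hence the empirical law of $y$ on $\{j\colon d_j=1\}$ is invariant under right multiplication by each $g_\ell$, and so it is uniform on $G$.

Give terminal $0$ its sequence for $y$, and terminal $\ell$ its sequence for $yg_\ell^d$. The resulting joint sequence lies in $\mathcal B$, because $\mathcal B$ is a rectangle. At position $j\le m$ it equals $e^+(y_j)$ if $d_j=1$, and $e^-(y_j)$ otherwise. It therefore belongs to $\Omega^n$ and has type $\sigma_n+\frac{|d|}{nL}v$. This type lies in $\mathcal N$ for large $n$, a contradiction.

\subsection{The case $K=1$}

Here (c) follows from the rank argument for digraph capacity; see \cite{Alon}. Let $M$ be the identity matrix minus the permutation matrix of $y\mapsto yg_1$ on $G$. Its rank is at most $|G|-1$. The principal submatrix of $M^{\otimes n}$ on a free set is an identity matrix. So a free set has at most $(|G|-1)^n$ elements.

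\section{Summary and Discussion}\label{sec:sum}

For finite-alphabet sources whose null distribution has no parity check, we determined the Stein-exponent at sublinear cost for every alternative, every DMMAC, and any number of sensors. If the decision center and the flagging sensors can jointly observe a tuple that is possible only under the null, the exponent is infinite. Otherwise marginal typicality tests are optimal, wherever the zeros of the alternative lie. Theorem~\ref{th1} also covers many sources with parity checks, and Theorem~\ref{th3} covers all sources when at most one sensor is flagging.

The remaining question is equivalent to statement (c) of Theorem~\ref{th3}. A small instance that our results leave open has $P$ uniform on the binary triples of even weight, and $Q$ supported on these triples and $111$. We also did not quantify the speed of convergence in Theorem~\ref{th2} as $\rho\downarrow0$.

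\appendices
\section{Proof of Proposition \ref{prop}}

Let $\Omega=\supp P$, let $k\ge2$ be the number of terminals, and fix $o\in\Omega$. Let $\mathsf F$ be the free group on $\Omega\setminus\{o\}$, and let $\mathsf F_\ell$ be the free group on $\supp P_\ell\setminus\{o_\ell\}$. We identify $o$ and $o_\ell$ with the identity elements. Taking components defines surjections $p_\ell\colon\mathsf F\to\mathsf F_\ell$, with kernels $\mathsf R_\ell$. Let $\Lambda$ be the image of $p=(p_\ell)_\ell$ in $\mathsf G=\prod_\ell\mathsf F_\ell$.

In the free group on $\supp P_\ell$, the elements $yo_\ell^{-1}$ with $y\ne o_\ell$ are free generators of a subgroup. The substitution $e\mapsto eo^{-1}$ therefore turns an element of $\ker p$ into a cancelling word. It also shows that $P$ generates every tuple $u$ that lies in $\Lambda$. For part 3), it is enough to prescribe the exponents on $\Omega\setminus\{o\}$, because both vectors have total sum zero.

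The group $\mathsf R_\ell$ is normally generated by the elements $e(e')^{-1}$ with $e_\ell=e'_\ell$. Hence $\mathsf F/\mathsf R_\ell\mathsf R_l$ is free, and it is trivial when the graph of terminals $\ell$ and $l$ is connected.

Write $C_1=\mathsf G$ and $C_{j+1}=[C_j,\mathsf G]$. If $P$ is pairwise connected, then
\begin{equation}\label{eq:lcs}
C_{k-1}\subseteq\Lambda\qquad\text{and}\qquad C_k\subseteq[\Lambda,\Lambda].
\end{equation}
The argument is that of \cite{BHMS}. Take any $k-1$ elements of $\mathsf F_\ell$, indexed by the terminals $l\ne\ell$. Since $p_\ell(\mathsf R_l)=\mathsf F_\ell$, we can lift the $l$-th element to $\mathsf R_l$. The iterated commutator of the lifts is trivial at every terminal other than $\ell$. This proves the first inclusion. The second follows because $\Lambda$ projects onto each $\mathsf F_\ell$.

\textit{Parts 1) and 2):} Let $\sigma_\ell(y)$ be the class of $y\in\mathsf F_\ell$ in the Abelian group $\mathsf G/\Lambda C_2$. These classes generate the group, and $\sigma_\ell(o_\ell)=0$. Thus the maps $\sigma_\ell$ form a parity check unless $\Lambda C_2=\mathsf G$.

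In part 2), this gives $u\in\Lambda C_2$, and $\Lambda C_2=\Lambda$ by \eqref{eq:lcs}.

In part 1), $P$ is pairwise connected. Otherwise the indicators of one connected component, taken with opposite signs at the two terminals, would form a parity check. Also $\Lambda C_2=\mathsf G$. A subgroup of a nilpotent group that maps onto the Abelianization is the whole group. Hence $\Lambda C_{k-1}=\mathsf G$, and $\Lambda=\mathsf G$ by \eqref{eq:lcs}.

\textit{Part 3), pairwise connected case:} Let $\psi$ be the endomorphism of $\mathsf G$ that squares each free generator. It preserves $\Lambda$ and acts as multiplication by $2$ on $\Lambda/[\Lambda,\Lambda]$. It acts as multiplication by $2^j$ on $C_j/C_{j+1}$. If $g\in\Lambda\cap C_j$ with $j\ge2$, then $\psi(g)g^{-2^j}\in\Lambda\cap C_{j+1}$. The class of this element in $\Lambda/[\Lambda,\Lambda]$ is $2-2^j$ times the class of $g$. By downward induction from \eqref{eq:lcs}, every element of $\Lambda\cap C_2$ has a positive power in $[\Lambda,\Lambda]$.

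Let $v$ be a balanced integer vector, and choose $x\in\mathsf F$ with exponents $v$. Then $p(x)\in\Lambda\cap C_2$. So $p(x)^N=p(x')$ for some $N\ge1$ and $x'\in[\mathsf F,\mathsf F]$. The element $x^N(x')^{-1}$ lies in $\ker p$ and has exponents $Nv$.

\textit{Part 3), at most three terminals:} A closely related statement for binary XOR games appears in \cite{WH}. Call two tuples adjacent if they agree at some terminal. The restriction of $v$ to each connected component is balanced, so we may assume that $\Omega$ is connected.

For any two terminals, $v$ is a circulation on their bipartite graph, with one edge for each tuple. Decompose it into cycles. Reading a cycle with alternating signs gives a word that is trivial at both terminals. This settles the case $k=2$.

For $k=3$, the same construction gives $x\in\mathsf R_1\cap\mathsf R_2$ with exponents $v$. Put $\mathsf M_l=p_0(\mathsf R_l)$ for $l=1,2$. Then
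\[
p_0(x)\in\mathsf M_1\cap\mathsf M_2\cap[\mathsf F_0,\mathsf F_0].
\]
Connectivity gives $\mathsf M_1\mathsf M_2=\mathsf F_0$. Use bars for images modulo $[\mathsf M_1,\mathsf M_2]$. The subgroup $\mathsf C=\bar{\mathsf M}_1\cap\bar{\mathsf M}_2$ is central in $\bar{\mathsf F}_0$. The quotient $\bar{\mathsf M}_1/\mathsf C\cong\mathsf F/\mathsf R_0\mathsf R_2$ is free, so $\bar{\mathsf M}_1=\mathsf C\times\mathsf L_1$ for a subgroup $\mathsf L_1$. Likewise $\bar{\mathsf M}_2=\mathsf C\times\mathsf L_2$. Hence $\bar{\mathsf F}_0=\mathsf C\times\mathsf L_1\times\mathsf L_2$, and $\mathsf C$ meets the commutator subgroup trivially. It follows that
\[
p_0(x)\in[\mathsf M_1,\mathsf M_2]=p_0([\mathsf R_1,\mathsf R_2]).
\]
Multiplying $x$ by a suitable element of $[\mathsf R_1,\mathsf R_2]$ gives an element of $\ker p$ with exponents $v$.

\end{document}
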